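# Competing Models with Many Covariates: A Sharp Threshold for the Survival of Relevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents forecast a variable from different subsets of $k$ covariates, and the one who is most confident after $n$ observations wins. For fixed $k$, Montiel Olea, Ortoleva, Pai and Prat show that models omitting a relevant covariate eventually lose, while overly large models keep a positive chance of winning. We let all $2^k-1$ models compete and allow the number of irrelevant Gaussian covariates to grow as fast as exponentially in $n$. With orthonormal covariates, the winner keeps covariate $j$ if the share $\beta_j^2/\mathbb E[y^2]$ that it explains exceeds $\lim 2(\log k)/n$, and drops it if the share is smaller. We also find the size of the winning model, which first rises and then falls with $k$. The winner forecasts optimally in the limit if and only if $k=o(n)$. When $k/n\to\infty$, she expects to make no error but does no better than forecasting zero.

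Keywords: Bayesian linear regression, competition, high-dimensional data, overconfidence.

JEL: D81, C11, C52, C55.

## 1 Introduction

Suppose that a firm will be sold to whoever is most confident that she can forecast its demand. The bidders study the same records but disagree about which variables matter. As the records lengthen, so does the list of variables from which a model can be built. Does more data still deliver the firm to someone whose model contains the truth?

Montiel Olea, Ortoleva, Pai and Prat (2022), henceforth MOPP, introduced this competition. Their main large-sample result is Theorem 1 in the June 2019 version, whose numbering we follow. It holds the number of covariates $k$ fixed and compares one rival with the true model. A rival who omits a relevant covariate wins with vanishing probability. A rival who adds irrelevant covariates wins with probability bounded away from zero.

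We study the winner among all models, with $k$ allowed to grow up to exponentially in $n$. We find exactly how far the first conclusion extends, and we replace the second by a count of the winner's irrelevant covariates.

**Summary of Results and Intuition.** Take orthonormal covariates and let $v=\mathbb E[y^2]$. A relevant covariate $j$ belongs to the winning model below the threshold

$$\log k=\frac{n\beta_j^2}{2v},$$

and is absent above it. In particular, when $\log k=o(n)$, all models that omit a relevant covariate lose simultaneously.

Containing the truth does not make the winner a good forecaster. The table summarizes our second theorem. Here $\sigma_0^2$ is the loss of the best linear forecast, $\gamma$ is a prior precision, $b_0$ is a prior scale, and $\ell=\log(k/n)$.

| Covariates | Size of winning model | Loss she expects | Loss she incurs |
|---|---|---|---|
| $1\ll k\ll n$ | $\sim k\,\mathbb P(\chi_1^2>1+\gamma\beta'\beta/\sigma_0^2)$ | $\to\sigma_0^2$ | $\to\sigma_0^2$ |
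| $k\asymp n$ | $\asymp n$ | stays below $\sigma_0^2$ | stays above $\sigma_0^2$ |
| $k\gg n$ | $\sim\text{const}\cdot n\sqrt{(\log\ell)/\ell}$ | $\sim\gamma v/(2\ell)+2b_0/n$ | $\to v$ |

For intuition, take $k\gg n$. By chance, many irrelevant covariates have squared inner product near $2\ell$ with the normalized vector of outcomes. Some agent holds a collection of them whose remaining components almost cancel. She reproduces the data with tiny coefficients and concludes that there is almost no noise. Since a prior spreads a fixed variance over the covariates in the model, each added covariate dilutes the others. A relevant covariate earns its place only if its own squared inner product, about $n\beta_j^2/v$, beats $2\ell$.

**Relation to Statistics, Econometrics, and Machine Learning.** The threshold resembles the condition for marginal screening to work (Fan and Lv, 2008). Here nobody screens: the winner is the optimum of a joint criterion over all subsets. When $k\gg n$, the choice of relevant covariates affects neither of the first two terms in the expansion of that optimum. The main task is to compute the third.

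Section 2 gives the model and Section 3 the posterior loss. Section 4 states the results and Section 5 draws implications. Section 6 concludes and reviews earlier work. The proofs are in the Appendix.

## 2 Model

**Data Generating Process.** The covariates are $x=(w,z)$. There are $p$ *core* covariates $w$, with $p$ fixed, and $m=m_n\ge0$ *noise* covariates $z$. Thus $k=p+m$.

**Assumption 1.** *The law of $(w,y)$ does not depend on $n$. Its second-moment matrix is finite and positive definite, and $\mathbb E[wy]\ne0$. The vector $z\sim\mathcal N(0,I_m)$ is independent of $(w,y)$. Finally, $(\log k)/n\to\kappa\in[0,\infty)$.*

The relation between $y$ and $w$ may be nonlinear or heteroskedastic. Core covariates may be correlated or irrelevant. Write

$$\Sigma=\mathbb E[ww'],\quad \mu=\mathbb E[wy],\quad v=\mathbb E[y^2],\quad Q(b)=\mathbb E[(y-w'b)^2].$$

For $T\ge0$, the vector $\beta(T)=(\Sigma+TI)^{-1}\mu$ minimizes $Q(b)+T|b|^2$. Put $\beta_0=\beta(0)$ and $\sigma_0^2=Q(\beta_0)\in(0,v)$. The true model is $J_0=\{j:\beta_{0,j}\ne0\}$.

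**Data.** Everyone sees the same $n$ independent draws, stacked as $Y\in\mathbb R^n$ and $X=[W\ Z]$.

**Actions and utility.** An agent with model $J$ knows the law of $x$ and believes that $y\mid x\sim\mathcal N(x_J'\beta_J,\sigma^2)$. Under quadratic loss she forecasts $x_J'\tilde\beta_J$, where $\tilde\beta_J$ is her posterior mean. Let $L(J)$ be her posterior expected loss. Let $L^{\rm true}(J)$ be the actual expected loss of her forecast on a fresh draw, given the data.

### 2.1 Priors and Competition

There is one agent for each nonempty $J$. We write $J=S\cup A$, with $S$ its core covariates and $A$ its noise covariates.

Fix $a_0>1$, $b_0>0$ and $\gamma>0$, and set $\lambda_J=\gamma|J|$. The Normal-Inverse Gamma prior of MOPP's Definition 1 is

$$\beta_J\mid\sigma^2\sim\mathcal N(0,\sigma^2I/\lambda_J),\qquad \sigma^2\sim\text{Inv-Gamma}(a_0,b_0).\tag{1}$$

Each agent may distort it in her own way.

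**Assumption 2.** *There is a constant $C_0$ such that, for all $n$ and $J$, the prior of agent $J$ has a density $\varphi_J\in[1/C_0,C_0]$ with respect to (1), and $\varphi_J$ is $C_0$-Lipschitz in $(\beta_J,\log\sigma^2)$.*

This asks for less smoothness than the six derivatives in MOPP's theorem, but it restricts the tails and is uniform across agents. A growing population requires some uniformity. For example, an agent with prior (1) and $a_0=n^3$ would win with any model.

The winner is any minimizer $\hat J=\hat S\cup\hat A$ of $L(J)$. We abbreviate "with probability tending to one" as w.h.p.

## 3 Characterizing the Posterior Expected Loss

Let $\Sigma_J=\mathbb E[x_Jx_J']$ and $V_J=(X_J'X_J+\lambda_JI)^{-1}$. Define

$$R_J=\min_\beta\big\{|Y-X_J\beta|^2+\lambda_J|\beta|^2\big\},\qquad t_J=\operatorname{Tr}(V_J\Sigma_J),$$

and let $\hat\beta_J$ be the minimizer. These quantities measure fit and estimation uncertainty. Define $t_J^*$ by

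$$L(J)=\frac{2b_0+R_J}{n+2a_0-2}\,(1+t_J^*).\tag{2}$$

Under the undistorted prior, $t_J^*=t_J$ (MOPP, Lemma 2). Distortions change little.

**Lemma 1.** *Under Assumptions 1 and 2 there are $c,C>0$ such that w.h.p., for every $J$,*

$$t_J\ge c\,\frac{|J|\wedge n}{n},\qquad |t_J^*-t_J|\le\frac{Ct_J}{\sqrt{|J|\wedge n}},\qquad 1+t_J^*\ge c,\qquad |\tilde\beta_J-\hat\beta_J|^2\le\frac{Ct_J}{|J|}.$$

## 4 Competing Models

Assumptions 1 and 2 are maintained from now on.

### 4.1 The winner's relevant covariates

**Theorem 1.** *Let $j$ be a core covariate.*

*i. If $m/n\to0$ and $\beta_{0,j}\ne0$, then $j\in\hat J$ w.h.p.*

*ii. If $m\asymp n$ and $\beta_j(T)\ne0$ for all $T>0$, then $j\in\hat J$ w.h.p.*

*iii. If $m/n\to\infty$, then $j\in\hat J$ w.h.p. when $\mu_j^2>2\kappa v$, and $j\notin\hat J$ w.h.p. when $\mu_j^2<2\kappa v$.*

With orthonormal covariates the three cases merge.

**Corollary 1.** *Suppose $\Sigma=I$. For every sequence $m_n$ allowed by Assumption 1 and every core covariate $j$,*

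$$\mathbb P(j\in\hat J)\to\begin{cases}1&\text{if }\beta_{0,j}^2>2\kappa v,\\0&\text{if }\beta_{0,j}^2<2\kappa v.\end{cases}$$

*Hence the probability that the winner omits some relevant covariate tends to zero if $\kappa<\kappa^*$ and to one if $\kappa>\kappa^*$, where $\kappa^*=\min_{j\in J_0}\beta_{0,j}^2/(2v)$.*

The elimination of wrong models thus extends from a fixed number of covariates to $e^{\kappa n}$ of them for every $\kappa<\kappa^*$. The constant $\kappa^*$ cannot be increased.

### 4.2 The winner's size, confidence and accuracy

**Theorem 2.**

*i. If $m/n\to0$, then $L(\hat J)$ and $L^{\rm true}(\hat J)$ converge in probability to $\sigma_0^2$. If also $m\to\infty$, then*

$$|\hat A|/m\xrightarrow{p}\mathbb P(\chi_1^2>h),\qquad h=1+\gamma|\beta_0|^2/\sigma_0^2.$$

*ii. If $m\asymp n$, there is $\delta>0$ such that w.h.p.*

$$|\hat A|\ge\delta n,\qquad L(\hat J)\le\sigma_0^2-\delta,\qquad L^{\rm true}(\hat J)\ge\sigma_0^2+\delta.$$

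*iii. If $m/n\to\infty$, put $\ell=\log(m/n)$ and $\omega=\gamma v/(\gamma v+4b_0\kappa)$. Then*

$$|\hat A|=(1+o_p(1))\,n\sqrt{\frac{\omega\log\ell}{2\ell}},\qquad L(\hat J)=(1+o_p(1))\Big(\frac{\gamma v}{2\ell}+\frac{2b_0}{n}\Big),\qquad L^{\rm true}(\hat J)\xrightarrow{p}v.$$

In part (i), a small $\gamma$ leaves about 31.7% of the noise covariates in the winning model. The formula printed in MOPP's 2019 Corollary 1 would put a minus sign before $\gamma$ in $h$. The closed form (2) gives the plus sign, as Section A.2 shows.

### 4.3 The winner with $k$ 'large'

Part (iii) of both theorems rests on one expansion. For $m/n\to\infty$, set

$$\Lambda=\log\frac{2\ell}{\gamma},\qquad \varepsilon=\sqrt{\frac{\Lambda}{\ell}},\qquad \Delta=\frac{\varepsilon}{\Lambda},$$

$$R_0=\frac{\gamma|Y|^2}{2\ell},\qquad \omega_n=\frac{R_0}{2b_0+R_0},\qquad L_0=\frac{2b_0+R_0}{n+2a_0-2}.$$

Then $\omega_n\to\omega$. Define

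$$G(S)=\sum_{j\in S}\Big(2\kappa-\frac{\mu_j^2}{v}\Big),\qquad \Phi(S,s)=1+\omega_n\frac{n(\Lambda+G(S))}{2\ell s}+\frac sn.$$

**Proposition 1.** *Suppose $m/n\to\infty$.*

*a. For every $B>0$ there is $C_*>1$ such that w.h.p. every model with $|A|\notin[n\varepsilon/C_*,C_*n\varepsilon]$ has $L(J)/L_0\ge1+B\varepsilon$.*

*b. For every $C_*>1$, uniformly over models with $|A|$ in that interval,*
$$L(S\cup A)/L_0\ge\Phi(S,|A|)-o_p(\Delta).$$

*c. For every $S$ and every sequence of integers $s\asymp n\varepsilon$ not depending on $Z$,*
$$\min_{|A|=s}L(S\cup A)/L_0\le\Phi(S,s)+o_p(\Delta).$$

The middle term of $\Phi$ is the cost of making the noise covariates cancel, which falls as the model grows. The last term is estimation uncertainty. Balancing them gives the winner's size. Her core covariates are decided by $G(S)$, at the smaller order $\Delta$.

## 5 Extensions and Implications

**Overbidding.** In MOPP's auction an agent bids a constant minus $L(J)$. The winner therefore overvalues the asset by $L^{\rm true}(\hat J)-L(\hat J)$. By Theorem 2, applied along subsequences, this gap vanishes if and only if $k=o(n)$. The same condition is necessary and sufficient for $L^{\rm true}(\hat J)\xrightarrow{p}\sigma_0^2$.

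**Visible covariates can be discarded.** Let $\Sigma=I$. The squared uncentered sample correlation of $Y$ with a noise covariate has law $\text{Beta}(\frac12,\frac{n-1}2)$. It exceeds $x$ with probability at most $(1-x)^{(n-1)/2}$. By a union bound, if

$$1-e^{-2\kappa}<\beta_{0,j}^2/v<2\kappa,$$

then w.h.p. covariate $j$ is more correlated with $Y$, in absolute value, than every noise covariate. The winner omits it nonetheless.

**Proxies.** When $k\gg n$, survival depends on $\mathbb E[w_jy]$ rather than on the regression coefficient. A redundant proxy with $\mu_j^2>2\kappa v$ is kept. A relevant covariate with $\mu_j=0$ is dropped whenever $\kappa>0$.

## 6 Discussion and Conclusion

Selection on confidence fails in two stages. The winner stops forecasting well once $k$ is of order $n$, but with orthonormal covariates she retains the true ones until $\log k$ is of order $n$.

Our results use a fixed core and independent Gaussian noise covariates. We do not treat equality in the threshold or the case $(\log k)/n\to\infty$. For $k\asymp n$ we obtain bounds rather than exact limits.

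### 6.1 Related Literature

The competition, the priors (1), the decomposition of the loss and the fixed-$k$ theorem are due to MOPP, the closest work. Nishii (1984) gives the classical fixed-dimensional theory of information criteria. Bai, Fujikoshi and Hu (2018) study their consistency in multivariate regression with dimensions proportional to $n$. The thresholding in Theorem 2(i) is familiar from subset selection with orthogonal designs (Tibshirani, 2015) and from the rule $|t|>1$ for maximizing adjusted $R^2$ (Haitovsky, 1969).

Fan, Shao and Zhou (2018) study the best fit attainable with $s$ irrelevant covariates. For isotropic designs they approximate it by a sum of chi-square order statistics when $s\log(kn)=o(n^{1/7})$. Our winner has $s\ell/n\to\infty$, where cancellation among covariates matters.

Choosing one Gaussian vector from each of several blocks and applying the second moment method is an idea from sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014; Venkataramanan and Tatikonda, 2017). Turner, Meka and Rigollet (2020) use a related computation to balance Gaussian vectors. Lemma 3 adapts these ideas. Lemma 2 is the standard restricted isometry argument of Candès and Tao (2005).

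## A Main Appendix

We condition on the sequence $(w_i,y_i)_{i\ge1}$. By the strong law, we may treat $(Y,W)$ as deterministic, with $n^{-1}[Y\ W]'[Y\ W]$ converging to its population value. The unconditional statements follow by dominated convergence.

Let $\mathcal V$ be the span of $Y$ and the columns of $W$. It has dimension $p+1$ for large $n$. Let $\Pi$ be the projection onto $\mathcal V^\perp$. The operator norm is $\|\cdot\|$. Positive constants $c,C$ do not depend on $n$ or $J$ and may change between lines. We write $\lambda$ for $\lambda_J$ when the model is clear.

We use four published facts.

* **(F1)** For an $N\times s$ standard Gaussian matrix, the event $\sigma_{\max}>\sqrt N+\sqrt s+t$ has probability at most $e^{-t^2/2}$. If $s\le N$, the same holds for $\sigma_{\min}<\sqrt N-\sqrt s-t$ (Davidson and Szarek, 2001).
* **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 5.6).
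* **(F3)** Among balls of a given radius, the centered one has the largest standard Gaussian measure (Anderson, 1955).
* **(F4)** If $U$ is Bernoulli with mean $q<1/2$, then for all real $t$,
$$\log\mathbb Ee^{t(U-q)}\le \frac{(1-2q)\,t^2}{4\log((1-q)/q)}$$
(Kearns and Saul, 1998; Berend and Kontorovich, 2013).

### A.1 Proof of Lemma 1

Since $\log k=O(n)$, w.h.p. $Y$ and all columns of $X$ have squared norm at most $Cn$. Work on this event and put $d=|J|\wedge n$. Jensen's inequality gives $\operatorname{Tr}V_J\ge|J|/(Cn+\lambda)$. Also $\|V_J\|\le1/\lambda$. Hence $cd/n\le t_J\le C$.

Let $E$ and $\operatorname{Var}$ refer to the posterior under (1). Under it, $\sigma^2\sim\text{Inv-Gamma}(a_0+n/2,\,b_0+R_J/2)$ and $\beta=\hat\beta_J+\sigma V_J^{1/2}\zeta$, with $\zeta$ an independent standard Gaussian vector. Thus

$$\bar\sigma^2:=E\sigma^2=\frac{2b_0+R_J}{n+2a_0-2}\le C,\qquad \operatorname{Var}\sigma^2\le \frac{C\bar\sigma^4}{n},\qquad \operatorname{Var}\log\sigma^2\le \frac Cn.$$

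The Lipschitz condition gives $\operatorname{Var}\varphi_J\le C(E|\beta-\hat\beta_J|^2+1/n)\le Ct_J$. The agent's own posterior expectation is $\tilde Ef=E[f\varphi_J]/E\varphi_J$. By Cauchy–Schwarz,

$$|\tilde Ef-Ef|^2\le Ct_J\operatorname{Var}f.\tag{3}$$

Taking $f$ linear in $\beta$ gives $|\tilde\beta_J-\hat\beta_J|^2\le C\bar\sigma^2t_J/|J|$.

Next take
$$f=\sigma^2+(\beta-\hat\beta_J)'\Sigma_J(\beta-\hat\beta_J)=\sigma^2(1+\zeta'\Gamma\zeta),\qquad \Gamma=V_J^{1/2}\Sigma_JV_J^{1/2}.$$
We have $\operatorname{Tr}\Gamma=t_J$ and $\operatorname{Tr}\Gamma^2\le Ct_J/|J|$. So $Ef=\bar\sigma^2(1+t_J)$ and
$$\operatorname{Var}f\le C\bar\sigma^4\big(1/n+t_J/|J|\big)\le C\bar\sigma^4t_J/d.$$
Since $L(J)=\tilde Ef-(\tilde\beta_J-\hat\beta_J)'\Sigma_J(\tilde\beta_J-\hat\beta_J)$, inequality (3) yields $|t_J^*-t_J|\le Ct_J/\sqrt d$. Finally, $L(J)\ge\tilde E\sigma^2\ge C_0^{-2}\bar\sigma^2$. □

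### A.2 Proof of Theorems 1(i) and 2(i)

**Lemma 2.** *Suppose $m=O(n)$. For every $\eta>0$ there is $\delta>0$ such that w.h.p., for all $|A|\le\delta n$, the matrix $n^{-1}[Y\ W\ Z_A]'[Y\ W\ Z_A]$ is within $\eta$ of its population value in operator norm.*

*Proof.* Apply (F1), with $t$ a small multiple of $\sqrt n$, to $Z_A$ and to its projection on $\mathcal V$. There are at most $(C/\delta)^{\delta n}$ sets $A$, so the union bound vanishes for small $\delta$. □

**Step 1 (Core covariates).** If $m=o(n)$, Lemma 2 covers all models for every $\eta$, and $\lambda_J=o(n)$. Together with Lemma 1 this gives, uniformly in $J$,

$$nV_J=\Sigma_J^{-1}+o_p(1),\qquad nt_J^*=|J|(1+o_p(1))+O_p(\sqrt k),\qquad L(J)=\min_{b\in\mathbb R^S}Q(b)+o_p(1).$$

The last minimum equals $\sigma_0^2$ if $S\supseteq J_0$ and is strictly larger otherwise. So $\hat S\supseteq J_0$ w.h.p., and $L(\hat J)\xrightarrow{p}\sigma_0^2$.

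For $S\supseteq J_0$, the vector $\hat\beta_J=V_JX_J'Y$ is uniformly within $o_p(1)$ of $(\beta_0,0)$. By Lemma 1, so is $\tilde\beta_J$. A forecast with coefficients $(b,\beta_A)$ has true loss $Q(b)+|\beta_A|^2$. Hence $L^{\rm true}(\hat J)\xrightarrow{p}\sigma_0^2$.

**Step 2 (Noise covariates).** Let $m\to\infty$ and fix $S\supseteq J_0$. Let $b_S$ and $e_S$ be the coefficient and residual from least squares of $Y$ on $W_S$. The variables $\xi_i=Z_i'e_S/|e_S|$ are independent standard normals.

Put $d=(-\lambda b_S,\ |e_S|\xi_A)$. Expanding the objective defining $R_J$ around $(b_S,0)$ gives, uniformly in $A$,

$$R_J=|e_S|^2+\lambda|b_S|^2-d'V_Jd=|e_S|^2+\gamma|\beta_0|^2|A|-\sigma_0^2|\xi_A|^2+o_p(m).$$

Here we used $\lambda^2/n=o(m)$ and $|\xi|^2=O_p(m)$. Taking logarithms in (2),

$$n\log L(S\cup A)=c_{S,n}+\sum_{i\in A}(h-\xi_i^2)+o_p(m),$$

where $c_{S,n}$ does not depend on $A$.

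Compare a minimizer $A$ with $A^*=\{i:\xi_i^2>h\}$. We obtain $\sum_{i\in A\triangle A^*}|\xi_i^2-h|=o_p(m)$. Since $\chi_1^2$ has no atom at $h$, this forces $|A\triangle A^*|=o_p(m)$. The law of large numbers finishes the proof, as there are finitely many $S$. □

### A.3 Proof of Theorems 1(ii) and 2(ii)

**Step 1 (The winner is large and overconfident).** Put $e_0=Y-W\beta_0$. For a large constant $a$, let $A=\{i:Z_i'e_0>a|e_0|\}$ and $s=|A|$. Let $J$ consist of $A$ and the whole core.

W.h.p. $s/n$ is bounded away from zero, and it is small when $a$ is large. Lemmas 1 and 2 then give $\|Z_A\|^2+\lambda\le2n$ and $t_J^*\le2s/n$. Use the coefficient $\beta_0$ on the core and $a|e_0|/(2n)$ on each member of $A$. This gives

$$R_J\le|e_0|^2\Big(1-\frac{a^2s}{2n}\Big)+\lambda|\beta_0|^2.$$

Take $a^2/2\ge3+\gamma|\beta_0|^2/\sigma_0^2$. Then $L(J)\le\sigma_0^2(1-3s/n)(1+2s/n)+o_p(1)$. Hence $L(\hat J)\le\sigma_0^2-2\eta$ w.h.p., for some $\eta>0$.

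For small $\delta>0$, Lemmas 1 and 2 give $L(J)\ge\sigma_0^2-\eta$ for all models with $|A|\le\delta n$. So w.h.p. $\hat A$ belongs to $\mathcal A=\{A:|A|\ge\delta n\}$.

**Step 2 (A deterministic objective).** For $A\in\mathcal A$ define

$$\lambda_A=\gamma|A|,\qquad M_A=(I+Z_AZ_A'/\lambda_A)^{-1},\qquad \tau_A=\operatorname{Tr}(Z_A'Z_A+\lambda_AI)^{-1}\le1/\gamma,$$

and

$$\Psi(b)=\min_{A\in\mathcal A}\frac{(Y-Wb)'M_A(Y-Wb)+\lambda_A|b|^2}{n}\,(1+\tau_A).$$

For these models $\lambda_J/\lambda_A=1+O(1/n)$ and $\|V_J\|=O(1/n)$. Eigenvalue interlacing and Lemma 1 give $t_J^*=\tau_A+o_p(1)$ uniformly.

Let $\hat b$ be the core part of $\hat\beta_{\hat J}$, padded with zeros. Minimizing out the noise coefficients in $R_J$ shows that

$$\Psi(\hat b)\le L(\hat J)+o_p(1)\le\min_b\Psi(b)+o_p(1).\tag{4}$$

Also $|\hat b|^2\le|Y|^2/(\gamma\delta n)$. Fix a centered ball $\mathcal B$ that contains $\beta_0$ and, w.h.p., $\hat b$. It contains every $\beta(T)$, since $|\beta(T)|\le|\beta_0|$.

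For a unit vector $\nu$ and $r\ge0$, let

$$F(\nu,r)=\min_{A\in\mathcal A}\big(\nu'M_A\nu+r\lambda_A/n\big)(1+\tau_A),\qquad f_n(r)=\mathbb EF(\nu,r).$$

By rotation invariance, $f_n$ does not depend on $\nu$. Differentiation gives $\|dM_A\|\le\|dZ\|/\sqrt{\lambda_A}$ and $|d\tau_A|\le\tau_A\|dZ\|/\sqrt{\lambda_A}$. So, for bounded $r$, $F$ is $C/\sqrt n$-Lipschitz in $Z$. It is also $C$-Lipschitz in $(\nu,r)$.

With $Q_n(b)=|Y-Wb|^2/n$, we have
$$\Psi(b)=Q_n(b)\,F\Big(\frac{Y-Wb}{|Y-Wb|},\frac{|b|^2}{Q_n(b)}\Big).$$
Applying (F2) on a finite net of $\mathcal B$ therefore gives

$$\sup_{b\in\mathcal B}\Big|\Psi(b)-Q(b)f_n\big(|b|^2/Q(b)\big)\Big|\xrightarrow{p}0.\tag{5}$$

**Step 3 (The winner's core coefficients).** The function $f_n$ is concave, with slopes in $[\gamma\delta,C]$. Moreover $c\le f_n(0)\le C$, because $\|Z\|^2\le Cn$ w.h.p.

Let $\alpha+\alpha'r$ be a supporting line of $f_n$ at $r=|\hat b|^2/Q(\hat b)$, using the right derivative. Then $\alpha,\alpha'\in[c,C]$. So $T=\alpha'/\alpha$ lies in a fixed compact interval $\mathcal T\subset(0,\infty)$. The line lies above $f_n$, so (4) and (5) imply

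$$\alpha Q(\hat b)+\alpha'|\hat b|^2\le\alpha Q(\beta(T))+\alpha'|\beta(T)|^2+o_p(1).$$

The vector $\beta(T)$ minimizes the strongly convex function $\alpha Q(b)+\alpha'|b|^2$. Hence $\hat b=\beta(T)+o_p(1)$.

If $\beta_j(\cdot)$ has no zero on $\mathcal T$, then $\hat b_j\ne0$ w.h.p., and so $j\in\hat J$. Finally, Lemma 1 gives
$$L^{\rm true}(\hat J)\ge\min_{T\in\mathcal T}Q(\beta(T))-o_p(1).$$
This minimum exceeds $\sigma_0^2$, because $\beta(T)\ne\beta_0$ for $T>0$. □

### A.4 Proof of Proposition 1(a) and (b)

Write $s=|A|$ and $u=Y/|Y|$. Let $e$ be the least-squares residual of $Y$ on $W$, so that $|e|^2/n\to\sigma_0^2$. From (2) and the definitions,

$$\frac{L(J)}{L_0}=\Big(1+\omega_n\Big(\frac{R_J}{R_0}-1\Big)\Big)(1+t_J^*),\qquad \frac{2\ell|S|-|W_S'u|^2}{n}\to G(S).\tag{6}$$

Since $\ell\to\infty$ and $\ell=O(n)$, the following hold when $s\asymp n\varepsilon$:

$$\frac n{\ell s}\asymp\Delta,\qquad \frac1s=O(\Delta),\qquad s\Lambda=o(n),\qquad \varepsilon^{3/2}+\frac{\varepsilon\Lambda}{\sqrt s}+\frac1n=o(\Delta).\tag{7}$$

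The last relation uses $s\ge c\sqrt n$ and $\Lambda=O(\log n)$.

**Step 1 (A lower bound on fit).** For a unit vector $\nu\in\mathcal V$, let

$$U_J(\nu)=\nu'Z_A\big(I+Z_A'\Pi Z_A/\lambda\big)^{-1}Z_A'\nu\ \le\ |Z_A'\nu|^2.$$

By Cauchy–Schwarz, every $r\ne0$ satisfies
$$R_J=\lambda Y'(\lambda I+X_JX_J')^{-1}Y\ge\frac{\lambda(r'Y)^2}{\lambda|r|^2+|X_J'r|^2}.$$
Optimizing over $r\in\nu+\mathcal V^\perp$ gives

$$R_J\ge\frac{\lambda(\nu'Y)^2}{\lambda+|W_S'\nu|^2+U_J(\nu)}.\tag{8}$$

**Step 2 (A union bound).** Let $1\le s\le C_*n\varepsilon$. The vector $Z_A'\nu$ is independent of $\Pi Z_A$. By rotation invariance, $U_J(\nu)$ is distributed as $\chi_s^2$ times an independent copy of the first diagonal entry of $(I+Z_A'\Pi Z_A/\lambda)^{-1}$.

The reciprocal of that entry is $\min_{x_1=1}\{|x|^2+|\Pi Z_Ax|^2/\lambda\}$. This is at least $1+\chi^2_{n-p-s}/\lambda$, where the chi-square variable is the squared distance from the first column of $\Pi Z_A$ to the span of the others. With $\theta=1-1/\ell$, Chernoff's bound gives, for $K>0$,

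$$\mathbb P(U_J(\nu)>K)\le\mathbb P\Big(\chi_s^2-\frac K\lambda\chi^2_{n-p-s}>K\Big)\le\ell^{s/2}e^{-\theta K/2}\Big(1+\frac{\theta K}\lambda\Big)^{-(n-p-s)/2}.$$

Uniformly in this range of $s$, we have $\log\binom ms\le s\ell+s\log(en/s)=s\ell+o(n)$ and $s\log\ell=o(n)$. So, for each $S$,

$$2\log\mathbb P\Big(\max_{|A|=s}U_J(\nu)>K\Big)\le2\ell s-\theta K-(n-p-s)\log\Big(1+\frac{\theta K}{\lambda}\Big)+o(n).$$

We make two choices of $K$.

* If $K=\max\{\lambda\sqrt\ell,\ 2\ell s-n\Lambda/4\}$, the right side is at most $-(\frac14-o(1))n\Lambda$.
* If $s\asymp n\varepsilon$ and $K=2\ell s-n(\Lambda-\eta)$ with $\eta>0$ fixed, then $\theta K/\lambda=e^\Lambda(1+o(1))$. By (7), the right side is $-\eta n+o(n)$.

Sum over $s$, $S$ and $\nu\in\{u,e/|e|\}$. W.h.p., for both vectors $\nu$,

$$U_J(\nu)\le\max\{\lambda\sqrt\ell,\ 2\ell s-n\Lambda/4\}\quad\text{whenever }0\le s\le n\varepsilon,\tag{9}$$

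$$U_J(\nu)\le2\ell s-n(\Lambda-\eta)\quad\text{whenever }n\varepsilon/C_*\le s\le C_*n\varepsilon.\tag{10}$$

The case $s=0$ is trivial, since then $U_J=0$.

**Step 3 (Column norms).** Put $\xi_i=Z_i'u$ and $\psi_i=(|Z_i-\xi_iu|-\sqrt n)_+$. These are independent, and $\mathbb P(\psi_i>t)\le e^{-t^2/2}$ by (F2). Thus $\xi_i^2+\psi_i^2$ is stochastically dominated by $\chi_3^2$, and

$$\mathbb E\sum_{i=1}^m(\xi_i^2+\psi_i^2-2\ell-2\Lambda)_+\le Cm\sqrt\ell\,e^{-\ell-\Lambda}=o(n).$$

By Markov's inequality, w.h.p. every $A$ satisfies

$$|\xi_A|^2+|\psi_A|^2\le2(\ell+\Lambda)s+n.\tag{11}$$

**Step 4 (Proof of (a)).** There are three cases. The constants in them do not depend on $C_*$.

*Case 1: $s<n\varepsilon/C_*$ and the maximum in (9) is $\lambda\sqrt\ell$.* Apply (8) with $\nu=e/|e|$, for which $W'\nu=0$. Then $R_J\ge|e|^2/(1+\sqrt\ell)\ge c\sqrt\ell\,R_0$. Since $1+t_J^*\ge c$, the ratio $L(J)/L_0$ diverges uniformly.

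*Case 2: $s<n\varepsilon/C_*$ and the maximum is the other term.* Then $s\ge n\Lambda/(8\ell)\to\infty$, so $t_J^*\ge0$ by Lemma 1. With $\nu=u$, the denominator in (8) is at most $2\ell s-n\Lambda/5$. Therefore
$$R_J/R_0\ge1+\frac{n\Lambda}{10\ell s}\ge1+\frac{C_*\varepsilon}{10}.$$

*Case 3: $s>C_*n\varepsilon$.* Inequalities (8) and (11) give $R_J/R_0\ge1-O(\Delta)$. Lemma 1 gives $t_J^*\ge t_J/2\ge cC_*\varepsilon$.

Since $\Delta=o(\varepsilon)$ and $\omega_n\to\omega>0$, part (a) follows from (6) for large $C_*$.

**Step 5 (Proof of (b)).** Now $s\asymp n\varepsilon$. If $|\psi_A|^2>n\Lambda^2$, then (8) and (11) give $R_J/R_0\ge1+c\Lambda\varepsilon$. As $t_J^*\ge0$ and $\Phi=1+O(\varepsilon)$, the claim holds for such models.

Otherwise, the matrix $H=Z_A-u\xi_A'$ has Frobenius norm at most $\sqrt{ns}+\Lambda\sqrt n$. Because $\Sigma_J$ is block diagonal, $t_J$ is at least the trace of the $A$-block of $V_J$. By the Schur complement formula, this is at least $\operatorname{Tr}(Z_A'Z_A+\lambda I)^{-1}$.

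Restrict to an $(s-1)$-dimensional subspace orthogonal to $\xi_A$, on which $Z_A$ and $H$ agree. Cauchy–Schwarz gives

$$t_J\ge\frac{(s-1)^2}{\|H\|_F^2+s\lambda}\ge\frac sn\Big(1-O\Big(\frac\Lambda{\sqrt s}+\varepsilon\Big)\Big).$$

By Lemma 1 and (7), $t_J^*\ge s/n-o(\Delta)$. Next, (8) and (10) give

$$\frac{R_J}{R_0}\ge\frac{2\ell s+2\ell|S|}{2\ell s-n(\Lambda-\eta)+|W_S'u|^2+\lambda}=1+\frac{n(\Lambda+G(S)-\eta)}{2\ell s}+o(\Delta).$$

Insert both bounds in (6). The cross term is $O(\varepsilon^2)=o(\Delta)$, and $\eta$ is arbitrary. □

### A.5 Proof of Proposition 1(c)

We first show that one can pick Gaussian vectors that nearly cancel while remaining typical in other respects.

**Lemma 3.** *Let $N,\Lambda\to\infty$ and fix $\eta>0$. Suppose the integers $s\ge2$ and $M$ satisfy $Me^{-\Lambda}\to\infty$ and*

$$\Lambda^*:=\frac{2s\log(M-1)}{N}\ge\Lambda-1+\eta.$$

*Let $H_{ij}$, for $i\le s$ and $j\le M$, be independent $\mathcal N(0,I_N)$ vectors. For $\iota\in\{1,\dots,M\}^s$, let $H_\iota$ have columns $H_{i,\iota_i}$, and put $g_\iota=H_\iota\mathbf 1/\sqrt s$. Let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^s$. Let $\mathcal E$ be a set of $N\times(s-1)$ matrices whose standard Gaussian measure tends to one.*

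*Then w.h.p. some $\iota$ satisfies $|g_\iota|^2\le Ne^{-\Lambda}$ and $H_\iota O\in\mathcal E$.*

*Proof.* The average $\bar g$ of all the $g_\iota$ is $\mathcal N(0,I_N/M)$, so $|\bar g|^2=o_p(Ne^{-\Lambda})$. Each $\tilde g_\iota=(g_\iota-\bar g)/\sqrt{1-1/M}$ is standard Gaussian.

Call $\iota$ *good* if $|\tilde g_\iota|^2\le Ne^{-\Lambda-\eta/2}$. W.h.p. every good $\iota$ has $|g_\iota|^2\le Ne^{-\Lambda}$. Let $\Xi$ count the good $\iota$, and let $P_1$ be the probability that a given one is good. Multiplying the volume of the ball by the smallest density on it, and using Stirling's formula,

$$P_1\ge\exp\Big(-\frac N2\big(\Lambda-1+\tfrac\eta2+o(1)\big)\Big)\ge\exp\Big(-\frac N2\big(\Lambda^*-\tfrac\eta3\big)\Big).$$

The cross-covariance of $\tilde g_\iota$ and $\tilde g_{\iota'}$ is $\rho I_N$, where

$$\rho=\frac1s\sum_{i=1}^s\frac{\mathbb 1\{\iota_i=\iota'_i\}-1/M}{1-1/M}.$$

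Given $\tilde g_\iota$, the vector $\tilde g_{\iota'}$ is Gaussian with covariance $(1-\rho^2)I_N$. Dilating a centered ball by $t\ge1$ multiplies its Gaussian measure by at most $t^N$. With (F3), the conditional probability that $\iota'$ is good is therefore at most $(1-\rho^2)^{-N/2}P_1$. For independent uniform $\iota,\iota'$, it follows that

$$\frac{\mathbb E\Xi^2}{(\mathbb E\Xi)^2}\le\mathbb E\min\big\{(1-\rho^2)^{-N/2},\,1/P_1\big\}.\tag{12}$$

Apply (F4) with $q=1/M$, noting that $1-2q\le(1-q)^2$. This gives $\mathbb Ee^{t\rho}\le e^{t^2/(2N\Lambda^*)}$. Consequently,

$$\mathbb P(\rho^2\ge x)\le2e^{-N\Lambda^*x/2},\qquad \mathbb Ee^{N\rho^2}\le(1-2/\Lambda^*)^{-1/2}.$$

The second bound follows by averaging over $t\sim\mathcal N(0,2N)$. Now split the expectation in (12) into three ranges.

* On $\rho^2\le1/2$, the integrand is at most $e^{N\rho^2}$. The contribution is at most $1+o(1)$.
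* On $1/2<\rho^2\le1-\eta/(6\Lambda^*)$, the contribution is at most $2(6\Lambda^*/\eta)^{N/2}e^{-N\Lambda^*/4}\to0$.
* On the rest, it is at most $2e^{-N\Lambda^*/2+N\eta/12}/P_1\le2e^{-N\eta/12}\to0$.

Hence $\Xi/\mathbb E\Xi\xrightarrow{p}1$.

All columns of $H_\iota$ have the same cross-covariance with $\tilde g_\iota$, and $O'\mathbf 1=0$. So the standard Gaussian matrix $H_\iota O$ is independent of $\tilde g_\iota$. The expected number of good $\iota$ with $H_\iota O\notin\mathcal E$ is thus $o(\mathbb E\Xi)$. Markov's inequality completes the proof. □

**Step 1 (Choosing the model).** Fix $\eta>0$ and put $K=2\ell s-n(\Lambda+\eta)$. Then $K=2\ell s(1-O(\varepsilon))$. Let $b$ minimize $|Y-W_Sb|^2+K|b|^2$, and set $r=Y-W_Sb$ and $\nu=r/|r|$. We have $\nu\in\mathcal V$ and $|e|\le|r|\le|Y|$.

Decompose $Z_i=\xi_i\nu+H_i$. The $\xi_i$ are standard normal, the $H_i$ are standard Gaussian in $\nu^\perp$, and all are independent. Define

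$$a=\sqrt{\frac{K+n}s},\qquad M=1+\Big\lceil\exp\frac{n(\Lambda-1+\eta/2)}{2s}\Big\rceil.$$

The number of indices with $\xi_i\in[a,a+1]$ is binomial, with mean at least

$$\frac{cm}{a}e^{-a^2/2}=\frac{cn}a\exp\frac{n(\Lambda-1+\eta)}{2s}.$$

The ratio of this mean to $sM$ is at least $c\Lambda^{-1/2}e^{c\eta/\varepsilon}\to\infty$. So w.h.p. these indices supply $s$ disjoint blocks of size $M$, chosen using only the $\xi_i$.

Apply Lemma 3 with $N=n-1$, with $\eta/2$ in place of $\eta$, and with

$$\mathcal E=\big\{D:\ \|D\|\le2\sqrt n,\ \ \sigma_{\min}(\Pi D)\ge\sqrt n-3\sqrt s\big\}.$$

Its hypotheses hold by (F1) and because $n/s\to\infty$. We obtain a set $A$ of size $s$ with $H_AO\in\mathcal E$ and

$$Z_A\mathbf 1/\sqrt s=\alpha\nu+g,\qquad \alpha\ge\sqrt{K+n},\qquad |g|^2\le ne^{-\Lambda}=\frac{n\gamma}{2\ell}.$$

Let $J=S\cup A$.

**Step 2 (Fit).** Use the coefficients $b$ on $S$ and $|r|\mathbf 1/(\alpha\sqrt s)$ on $A$. The residual is $-|r|g/\alpha$. Since $\gamma/(2\ell)\le\lambda/K$,

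$$R_J\le|r|^2\,\frac{\lambda+n\gamma/(2\ell)}{K+n}+\lambda|b|^2\le\frac\lambda K\big(|r|^2+K|b|^2\big).$$

By the definition of $b$, and because $n/K=O(\Delta)$,

$$|r|^2+K|b|^2=|Y|^2-Y'W_S(KI+W_S'W_S)^{-1}W_S'Y=|Y|^2\Big(1-\frac{|W_S'u|^2}K+O(\Delta^2)\Big).$$

Using (6) and (7), we conclude that

$$\frac{R_J}{R_0}\le1+\frac{n(\Lambda+G(S)+\eta)}{2\ell s}+o(\Delta).\tag{13}$$

**Step 3 (Estimation uncertainty).** The matrix $X_J$ has the same singular values as $[W_S,\ \alpha\nu+g,\ Z_AO]$. Since $\Pi Z_AO=\Pi H_AO$, at least $s-1$ of them are at least $\sqrt n-3\sqrt s$.

We claim that all of them are at least $c\sqrt n$. Deleting $g$ changes each by $o(\sqrt n)$. The resulting matrix is block triangular with respect to $\mathcal V\oplus\mathcal V^\perp$, with the following blocks.

* The first diagonal block is $[W_S,\alpha\nu]$. Its smallest singular value is at least $c\sqrt n$, because $\alpha\ge\sqrt n$ and $\nu$ is at distance $|e|/|r|\ge c$ from the span of $W$.
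* The second diagonal block is $\Pi H_AO$. Its smallest singular value is at least $\sqrt n/2$.
* The off-diagonal block has norm at most $\|H_AO\|+|O'\xi_A|\le2\sqrt n+\sqrt s$, because the entries of $\xi_A$ lie in $[a,a+1]$.

These bounds prove the claim, so $\|V_J\|=O(1/n)$. The matrix $\Sigma_J-I$ has bounded rank and norm. Therefore

$$t_J\le\frac{s-1}{(\sqrt n-3\sqrt s)^2}+O(1/n)\le\frac sn+O(\varepsilon^{3/2}+1/n).$$

By Lemma 1 and (7), $t_J^*\le s/n+o(\Delta)$. Combine this with (13) in (6). Since $\eta$ is arbitrary, part (c) follows. □

### A.6 Proof of Theorems 1(iii) and 2(iii), and of Corollary 1

Put $s_S=n\sqrt{\omega_n(\Lambda+G(S))/(2\ell)}$. Then

$$\Phi(S,s)=1+\frac{s_S}n\Big(\frac{s_S}s+\frac s{s_S}\Big),\qquad \min_{s>0}\Phi(S,s)=1+\sqrt{2\omega_n}\Big(\varepsilon+\frac{G(S)}2\Delta\Big)+o(\Delta).\tag{14}$$

Rounding $s_S$ up to an integer changes $\Phi$ by $O(1/n)=o(\Delta)$. Proposition 1(c) thus gives

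$$L(\hat J)/L_0\le\min_{S,s}\Phi(S,s)+o_p(\Delta),$$

and the right side is at most $1+2\varepsilon$ w.h.p. By part (a) with $B=3$, $|\hat A|$ lies w.h.p. in the interval covered by part (b). Hence

$$\Phi(\hat S,|\hat A|)\le\min_{S,s}\Phi(S,s)+o_p(\Delta).$$

There are finitely many sets $S$, so the second identity in (14) shows that $\hat S$ minimizes $G$ w.h.p. Every minimizer contains each $j$ with $\mu_j^2>2\kappa v$ and no $j$ with $\mu_j^2<2\kappa v$. This proves Theorem 1(iii).

The first identity in (14) gives $|\hat A|/s_{\hat S}\xrightarrow{p}1$. This is the stated size, since $\Lambda\sim\log\ell$. Also $L(\hat J)/L_0\xrightarrow{p}1$, which is the stated subjective loss.

Since $t_{\hat J}^*\ge0$ w.h.p., equation (6) gives $R_{\hat J}=O_p(R_0)$. Thus

$$|\hat\beta_{\hat J}|^2\le R_{\hat J}/\lambda_{\hat J}=O_p(\Delta).$$

By Lemma 1, $|\tilde\beta_{\hat J}|\xrightarrow{p}0$ as well. So $L^{\rm true}(\hat J)\xrightarrow{p}Q(0)=v$. This proves Theorem 2(iii).

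For Corollary 1, note that $\Sigma=I$ gives $\mu=\beta_0$ and $\beta(T)=\beta_0/(1+T)$. Every subsequence has a further subsequence along which $m/n$ converges in $[0,\infty]$, and the proofs above apply along it. If the limit is finite, then $\kappa=0$ and Theorem 1(i) or (ii) gives the claim. If it is infinite, Theorem 1(iii) does. □
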